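\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rthm}{Theorem}
\newtheorem{rcor}{Corollary}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hm}{\widehat{\mu}}

\title{\textbf{Convergence Sets of the Gaussian Empirical Distribution under General Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\hF_n$ be the empirical distribution function of a jointly Gaussian sequence with standard normal marginals and arbitrary covariance. We prove that $\hF_n(t)$ converges almost surely either for every $t$ or for only finitely many $t$. In the second case all these points are zeros of one odd solution of Hermite's differential equation, and every such zero set occurs. This determines exactly which sets of points suffice to verify the Glivenko--Cantelli property. No single point suffices, nor do the three quartiles, but the two points $1$ and $2$ do. For weakly dependent sequences we also classify the possible sets of limit points of the empirical measure. When the covariance vanishes with the time shift, one nonzero point is enough.
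\end{abstract}

\section{Introduction}

The Glivenko--Cantelli theorem is usually proved in two steps: one obtains the strong law of large numbers at a dense set of points, and monotonicity does the rest. For general dependent sequences the dense set cannot be dispensed with. For jointly Gaussian sequences, on the other hand, the values of the empirical distribution at different points are strongly tied to each other.

Let $X_1,X_2,\dots$ be jointly Gaussian and standard normal, with covariances $C_{ij}$, and put
\[
\hF_n(t)=\frac1n\sum_{i=1}^n\mathbf 1(X_i\le t),\qquad \Delta(n)=\sum_{i,j\le n,\ i\ne j}|C_{ij}|.
\]
Limit theorems for $\hF_n$ are known for stationary sequences \cite{DT,CM} and for triangular arrays \cite{DR}. For general covariance, Azriel and Schwartzman \cite{AS} showed that $\hF_n(t)$ is consistent in $L^2$, uniformly in $t$, exactly when $\Delta(n)=o(n^2)$. Hou \cite[Corollary 1]{Hou} proved that this is also equivalent to uniform convergence in probability. For almost sure convergence, \cite[Theorem 2]{Hou} gives the sufficient condition $\Delta(n)=O(n^2(\ln n)^{-3-\delta})$.

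These results rest on the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_k H_k(x)z^k/k!$, and on the identity $\E H_k(X_i)H_l(X_j)=k!\,C_{ij}^k\mathbf 1(k=l)$. We need two consequences of this identity. For measurable functions with $|f_i|\le1$,
\begin{equation}\label{varup}
\operatorname{Var}\Big(\frac1n\sum_{i=1}^n f_i(X_i)\Big)\le\frac{n+\Delta(n)}{n^2}.
\end{equation}
Also, with $\phi$ the standard normal density, we have (see \cite[Proposition 2.1]{DR} for the equality)
\begin{equation}\label{varlow}
\operatorname{Var}\hF_n(t)=\phi(t)^2\sum_{k\ge1}\frac{H_{k-1}(t)^2}{k!}\cdot\frac1{n^2}\sum_{i,j\le n}C_{ij}^k\ \ge\ \frac{t^2\phi(t)^2}{2}\Big(\frac{\Delta(n)}{n^2}\Big)^2.
\end{equation}
For the inequality, note that every term of the series is nonnegative, keep $k=2$, and use Cauchy--Schwarz. Thus consistency at any \emph{one} point $t\ne0$ already implies uniform convergence in probability.

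In this paper we ask for the almost sure counterpart: \emph{at which points must the strong law be checked in order to conclude that it holds everywhere?} To our knowledge this question has not been considered before. We answer it completely, with no assumption on the covariance. The answer is governed by Hermite functions of non-integer order, which do not appear in Eq.~\eqref{varlow}.

The method is as follows. Mixing the process with an independent copy, as in Fernique's argument \cite{Fer}, shows that a strong law at $t$ constrains every limit point of the empirical measure along its whole Ornstein--Uhlenbeck evolution. We are then observing a parabolic equation at a few points. As in the control theory of the heat equation \cite{Dol}, the obstruction to uniqueness is an eigenfunction vanishing at all of them. Positivity and a theorem of Schur \cite{Sch} rule out the eigenfunctions of one parity. The others correspond to known eigenfunctions of the Fokker--Planck operator, which generally have polynomial tails (see \cite[Appendix A]{GW}). We realize them by Gaussian processes. For this we use exceptional projections of point clouds whose typical projections are Gaussian in the sense of \cite{DF}, and a concatenation of blocks of the kind used in ergodic theory \cite{Sig}.

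Section \ref{main} states the results. Section \ref{tools} contains the analytic lemmas and the construction, and Section \ref{proofs} deduces the main results from them.

\medskip
\noindent\textbf{Notation:} We write $\mu$ for the standard Gaussian measure, $\Phi$ for its distribution function, and $G$ for a standard normal variable independent of everything else. (In \cite{Hou} the empirical distribution is indexed by $\Phi(t)$ instead of $t$.) Let $\cP$ be the compact space of probability measures on $[-\infty,\infty]$ with the weak topology, and $\cP_0$ the subspace of those carried by $\sR$. Put $F_\nu(t)=\nu[-\infty,t]$. We metrize $\cP$ by $d(\nu,\nu')=\int|F_\nu-F_{\nu'}|\,d\mu$, which is the $L^1$ Wasserstein distance between the images under $\Phi$. Thus $d$ is convex, $d\le1$, and for real random variables $Y\sim\nu$, $Y'\sim\nu'$,
\begin{equation}\label{coupling}
d(\nu,\nu')\le\E|\Phi(Y)-\Phi(Y')|\le\E|Y-Y'|.
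\end{equation}
The empirical measure of $X_1,\dots,X_n$ is $\hm_n$.

\section{Main Results}\label{main}

Following \cite{Hou}, we call a jointly Gaussian sequence $X=(X_i)_{i\ge1}$ with standard normal marginals a \textbf{standardized Gaussian process}. It is \textbf{weakly dependent} if $\Delta(n)=o(n^2)$.

\begin{defi}
The \textbf{convergence set} $S(X)$ is the set of $t\in\sR$ for which $\hF_n(t)$ converges almost surely, possibly to a random limit. A set $T\subset\sR$ is \textbf{determining} if, for every standardized Gaussian process,
\[
\hF_n(t)\xrightarrow{a.s.}\Phi(t)\ \text{ for each }t\in T\qquad\Longrightarrow\qquad\sup_t|\hF_n(t)-\Phi(t)|\xrightarrow{a.s.}0 .
\]
\end{defi}

For real $\lambda$, let $w_\lambda$ be the odd solution of Hermite's equation,
\begin{equation}\label{ode}
w''-tw'+\lambda w=0,\qquad w(0)=0,\quad w'(0)=1,
\end{equation}
and let $Z_\lambda$ be the set of its real zeros. This set is symmetric and finite, and it equals $\{0\}$ for $\lambda\le1$ (Lemma \ref{mode}). If $\lambda$ is a positive odd integer, then $w_\lambda$ is a multiple of $H_\lambda$.

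\begin{thm}\label{thm1}
For every standardized Gaussian process, either $S(X)=\sR$ or $S(X)\subset Z_\lambda$ for some $\lambda\ge1$. Conversely, for every $\lambda\ge1$ there is a weakly dependent standardized Gaussian process with $S(X)=Z_\lambda$.
\end{thm}

\begin{cor}\label{cor1}
A set $T\subset\sR$ is determining if and only if it is contained in none of the sets $Z_\lambda$, $\lambda\ge1$.
\end{cor}

In concrete terms, one point is never enough and two points almost always are.

\begin{cor}\label{cor2}
Let $a>0$.
\begin{itemize}
\item[(a)] The set $\{-a,0,a\}$ is not determining.
\item[(b)] The numbers $b$ for which $\{a,b\}$ is not determining form a countable dense subset of $\sR$.
\item[(c)] The set $\{a,2a\}$ is determining if $a\le(3\pi^2)^{1/4}\approx2.33$.
\item[(d)] Every infinite set is determining, but there are arbitrarily large finite sets which are not.
\end{itemize}
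\end{cor}

We next describe what happens when convergence holds in probability but fails almost surely. For $\rho\in[-1,1]$ and $Y\sim\nu\in\cP$, define the \textbf{Mehler transform}
\[
M_\rho\nu=\text{the law of }\rho Y+\sqrt{1-\rho^2}\,G,
\]
with $0\cdot\infty=0$. A set $A\subset\cP$ is \textbf{invariant} if $M_\rho A\subset A$ for all $\rho\in[-1,1]$.

\begin{thm}\label{thm2}
For every weakly dependent standardized Gaussian process, there is a nonrandom invariant compact set $K\subset\cP$ which is almost surely the set of limit points of $(\hm_n)$. A set $A\subset\cP_0$ equals $K\cap\cP_0$ for some such process if and only if $A$ is nonempty, invariant and closed in $\cP_0$.
\end{thm}

\begin{cor}\label{cor3}
For a weakly dependent standardized Gaussian process, either $\sup_t|\hF_n(t)-\Phi(t)|\to0$ almost surely, or there is $\lambda\ge1$ such that, almost surely, $\hF_n(t)$ diverges simultaneously for all $t\notin Z_\lambda$.
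\end{cor}

In \cite[Corollary 2]{Hou}, covariances vanishing with the time shift appear as a special case of weak dependence. For almost sure convergence the two classes behave differently.

\begin{thm}\label{thm3}
Consider a standardized Gaussian process with $|C_{ij}|\le r(|i-j|)$, where $r(k)\to0$. Then every element of $K$ is a convolution $\eta*\mu$ with $\eta\in\cP$. Consequently, either $\sup_t|\hF_n(t)-\Phi(t)|\to0$ almost surely, or almost surely $\hF_n(t)$ diverges for all $t\ne0$. There is such a process with $S(X)=\{0\}$.
\end{thm}

We close this section with three examples.

\medskip
\noindent\textbf{Quartiles and standard deviations}\; The strong law at the three quartiles of $\mu$ does not imply the Glivenko--Cantelli property. The strong law at $t=1$ and $t=2$ does, whatever the covariance.

\medskip
\noindent\textbf{A three-point convergence set}\; For $\lambda=3$ the construction gives a process for which the limit points of $\hF_n$ are almost surely the functions
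\[
\Phi(t)-c\,(t^3-3t)\phi(t),\qquad0\le c\le\tfrac16 .
\]
Here $\hF_n\to\Phi$ uniformly in probability, while the strong law holds only at $0$ and $\pm\sqrt3$.

\medskip
\noindent\textbf{Maximal divergence}\; Taking $A=\cP_0$ in Theorem \ref{thm2} gives a weakly dependent process for which, almost surely, every probability law on $\sR$ is a limit point of $(\hm_n)$.

\section{Mehler Transforms and Their Realization}\label{tools}

We have $M_\rho M_{\rho'}=M_{\rho\rho'}$, $M_0\nu=\mu$ and $M_\rho\mu=\mu$. Each $M_\rho$ is continuous on $\cP$, and $\rho\mapsto M_\rho\nu$ is continuous on $[-1,1]$ when $\nu\in\cP_0$. The map $M_{-1}$ is reflection, and we write $\bar\nu=(\nu+M_{-1}\nu)/2$ for the symmetrization. For $0<|\rho|<1$,
\[
F_{M_\rho\nu}(t)=\int\kappa_\rho(t,x)\,\nu(dx),\qquad\kappa_\rho(t,x)=\Phi\Big(\frac{t-\rho x}{\sqrt{1-\rho^2}}\Big),
\]
where $\kappa_\rho(t,\cdot)$ is continuous on $[-\infty,\infty]$. For real $x$ and $|\rho|<1$, Mehler's formula reads
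\begin{equation}\label{mehler}
\kappa_\rho(t,x)=\Phi(t)-\phi(t)\sum_{k\ge1}\frac{\rho^k}{k!}H_{k-1}(t)H_k(x).
\end{equation}

The first lemma gives a non-Gaussian law whose Mehler transforms all agree with $\Phi$ on $Z_\lambda$.

\begin{lem}\label{mode}
Each $Z_\lambda$ is finite, and $Z_\lambda=\{0\}$ for $\lambda\le1$. For $\lambda\ge1$ there are $c_\lambda\ne0$ and $\pi_\lambda\in\cP_0$ such that
\begin{equation}\label{modeeq}
F_{M_\rho\pi_\lambda}=\Phi+c_\lambda|\rho|^{\lambda+1}\phi\,w_\lambda,\qquad-1\le\rho\le1 .
\end{equation}
\end{lem}

\begin{proof}
By Eq.~\eqref{ode}, $w_\lambda$ is the entire function $\sum_{j\ge0}b_jt^{2j+1}$, where
\[
b_0=1,\qquad b_{j+1}=\frac{2j+1-\lambda}{(2j+2)(2j+3)}\,b_j .
\]
For $\lambda\le1$ all $b_j$ are nonnegative, so $Z_\lambda=\{0\}$. For any $\lambda$ they are eventually zero or eventually of one sign. Hence $|w_\lambda(t)|\to\infty$ as $t\to\infty$, and $Z_\lambda$ is finite.

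Let $\lambda\ge1$. We have $(\phi w_\lambda)'=\phi q$ with $q=w_\lambda'-tw_\lambda$. The function $q$ is even and $q'=-(\lambda+1)w_\lambda$. So $q$ tends to $+\infty$ or to $-\infty$ as $|t|\to\infty$, and we can choose $c_\lambda\ne0$ with $1+c_\lambda q\ge0$ on $\sR$. Then $\Phi+c_\lambda\phi w_\lambda$ is nondecreasing. Now put
\[
u(t)=\int_0^\infty\xi^\lambda e^{-\xi^2/2}\sin(t\xi)\,d\xi .
\]
Integration by parts gives $u''+tu'+(\lambda+1)u=0$. The function $\phi w_\lambda$ solves the same equation, both functions vanish at $0$, and $u'(0)>0$. Thus $\phi w_\lambda$ is a multiple of $u$, and it tends to $0$ at $\pm\infty$ by the Riemann--Lebesgue lemma. Therefore $\Phi+c_\lambda\phi w_\lambda$ is the distribution function of a symmetric law $\pi_\lambda\in\cP_0$. For $0<\rho\le1$,
\[
\E\,u\Big(\frac{t-\sqrt{1-\rho^2}\,G}{\rho}\Big)=\int_0^\infty\xi^\lambda e^{-\xi^2/(2\rho^2)}\sin(t\xi/\rho)\,d\xi=\rho^{\lambda+1}u(t).
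\]
This proves Eq.~\eqref{modeeq} for $\rho>0$. The case $\rho<0$ follows by symmetry, and $\rho=0$ is trivial.
\end{proof}

For $\lambda=3$ one may take $c_3=1/2$, since then $1+c_3q=(t^2-3)^2/6$.

The next lemma shows that there is no other obstruction. Call $\eta\in\cP_0$ \textbf{light} if
\begin{equation}\label{light}
\int e^{x^2/4}\,\eta(dx)<\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{\eta(|x|>k)}{\mu(|x|>k)}<\infty,
\end{equation}
where $k$ runs through the integers. For $\nu,\nu'\in\cP$ put
\[
\cT(\nu,\nu')=\{t\in\sR:\ F_{M_\rho\nu}(t)=F_{M_\rho\nu'}(t)\text{ whenever }0<|\rho|<1\}.
\]

\begin{lem}\label{rigid}
Let $\nu,\nu'\in\cP$ be distinct.
\begin{itemize}
\item[(a)] If $\bar\nu\ne\bar\nu'$, then $\cT(\nu,\nu')\subset Z_\lambda$ for some $\lambda\ge1$.
\item[(b)] If $\bar\nu=\bar\nu'$ and this measure is light, then $\cT(\nu,\nu')\subset\{0\}$.
\end{itemize}
\end{lem}

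\begin{proof}
Write $\cT=\cT(\nu,\nu')$ and $\sigma=\nu-\nu'$. We may assume that $\cT$ contains some $t_0\ne0$. Letting $\rho\downarrow0$ and $\rho\uparrow0$ in $\int\kappa_\rho(t_0,x)\sigma(dx)=0$ gives
\[
\sigma\{-\infty\}=\sigma\{+\infty\}=-\Phi(t_0)\,\sigma(\sR).
\]
Since $\sigma$ has total mass zero and $2\Phi(t_0)\ne1$, all these numbers vanish. So $\sigma$ is a signed measure on $\sR$ with $\sigma(\sR)=0$.

(a) Let $\bar\sigma=\bar\nu-\bar\nu'\ne0$ and
\[
V(s,t)=\int\kappa_{e^{-s}}(t,x)\,\bar\sigma(dx),\qquad s>0,\ t\in\sR .
\]
Since $\kappa_\rho(t,-x)=\kappa_{-\rho}(t,x)$, we have $V(s,t)=0$ for $t\in\cT$. Since $\bar\sigma$ is symmetric with total mass zero, $V$ is odd in $t$. The function $V$ is smooth, and it is real analytic in $t$, being a Gaussian convolution of a bounded function. With $\rho=e^{-s}$, the Fourier transform of $\partial_tV(s,\cdot)$ is
\[
e^{-(1-\rho^2)\xi^2/2}\int e^{i\rho\xi x}\,\bar\sigma(dx),
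\]
which is not identically zero. Hence $V(s,\cdot)$ does not vanish identically on any interval.

Differentiating the kernel gives $V_s=V_{tt}+tV_t$. Thus $W=e^sV/\phi$ satisfies
\[
W_s=W_{tt}-tW_t=\phi^{-1}(\phi W_t)_t .
\]
Let $a=|t|$ for some $t\in\cT\setminus\{0\}$. Then $W(s,0)=W(s,a)=0$ for all $s>0$. By regular Sturm--Liouville theory, the set $\Lambda(a)=\{\lambda:w_\lambda(a)=0\}$ is a sequence increasing to infinity, and $(w_\lambda)_{\lambda\in\Lambda(a)}$ is an orthogonal basis of $L^2([0,a],\mu)$. By Lemma \ref{mode}, $\Lambda(a)\subset(1,\infty)$. For $\lambda\in\Lambda(a)$, two integrations by parts give
\[
\frac{d}{ds}\int_0^aW(s,t)w_\lambda(t)\,\mu(dt)=-\lambda\int_0^aW(s,t)w_\lambda(t)\,\mu(dt).
\]
So for $s\ge1$ we have the orthogonal expansion $W(s,\cdot)=\sum_{\lambda\in\Lambda(a)}\alpha_\lambda e^{-\lambda s}w_\lambda$ on $[0,a]$, and not all $\alpha_\lambda$ are zero. Let $\lambda(a)$ be the least $\lambda$ with $\alpha_\lambda\ne0$. By Parseval's identity and dominated convergence,
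\begin{equation}\label{leading}
e^{\lambda(a)s}W(s,\cdot)\longrightarrow\alpha_{\lambda(a)}w_{\lambda(a)}\ne0\qquad\text{in }L^2([0,a],\mu)\text{ as }s\to\infty .
\end{equation}
Let $b>a$ be another such point. The limit in Eq.~\eqref{leading} for $b$ remains nonzero when restricted to $[0,a]$, which forces $\lambda(b)=\lambda(a)$. Hence a single function $w_\lambda$ vanishes on all of $\cT$.

(b) We derive a contradiction from $t_0\ne0$. Let $\eta=\bar\nu=\bar\nu'$. Then $|\sigma|\le\nu+\nu'\le4\eta$, so $|\sigma|$ has all exponential moments. Put $m_k=\int H_k\,d\sigma$. The symmetrization of $\sigma$ is zero, so $m_k=0$ for even $k$.

For $|\rho|\le1/2$, each $\rho$-derivative of $\kappa_\rho(t_0,x)$ is bounded by a polynomial in $|x|$. We may therefore differentiate $\int\kappa_\rho(t_0,x)\sigma(dx)=0$ at $\rho=0$, and Eq.~\eqref{mehler} gives
\[
H_{k-1}(t_0)\,m_k=0,\qquad k\ge1 .
\]
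Schur \cite{Sch} proved that $H_{2j}$ is irreducible over $\mathbb Q$ for every $j\ge2$. An irreducible polynomial shares no root with a nonzero rational polynomial of lower degree, so at most one of $H_0,H_2,H_4,\dots$ vanishes at $t_0$. Hence at most one $m_k$ is nonzero. It follows that $\sigma$ has the same moments as $cH_k\,d\mu$ for some odd $k$ and some real $c$. Both measures have entire Fourier transforms, so they are equal, and $c\ne0$ because $\sigma\ne0$. But then
\[
\frac{4\eta(|x|>y)}{\mu(|x|>y)}\ge|c|\inf_{|x|>y}|H_k(x)|\longrightarrow\infty\qquad\text{as }y\to\infty,
\]
contrary to Eq.~\eqref{light}.
\end{proof}

We now turn to the construction of processes. A \textbf{block} is a finite list $B$ of unit vectors in $\sR^m$, with repetitions allowed. For $x\in\sR^m$, let $B[x]$ be the empirical measure of the numbers $\langle e,x\rangle$, $e\in B$.

\begin{lem}\label{block}
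Let $\nu\in\cP_0$ and $0<\epsilon<1$. For all sufficiently large $m$ the following holds. For every $a\in[0,1]$ and every unit vector $\theta\in\sR^m$, there is a block $B$ such that
\[
d\big(B[x],\,M_{a\langle\theta,x/|x|\rangle}\nu\big)\le3\epsilon\qquad\text{whenever }\big|\ln(|x|/\sqrt m)\big|\le\epsilon .
\]
\end{lem}

\begin{proof}
Let $Y\sim\nu$, let $\zeta$ be an independent standard Gaussian vector in $\theta^\perp$, and put
\[
v=\big(aY+\sqrt{1-a^2}\,G\big)\theta+\zeta .
\]
For each unit vector $\omega$, the law of $\langle v,\omega\rangle$ is exactly $M_{\langle\theta,\omega\rangle}M_a\nu=M_{a\langle\theta,\omega\rangle}\nu$. We have $|\zeta|^2\le|v|^2\le|\zeta|^2+(|Y|+|G|)^2$. So for large $m$, uniformly in $a$ and $\theta$,
\[
\E\min\{1,|\ln(|v|/\sqrt m)|\}\le\epsilon .
\]
Take $x$ as in the statement and $\omega=x/|x|$. Then $\langle v/|v|,x\rangle=(|x|/|v|)\langle v,\omega\rangle$. Since $|y\phi(y)|\le1$, we have $|\Phi(cy)-\Phi(y)|\le\min\{1,|\ln c|\}$ for $c>0$. By Eq.~\eqref{coupling}, the law of $\langle v/|v|,x\rangle$ is within $2\epsilon$ of $M_{a\langle\theta,\omega\rangle}\nu$.

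Finally, choose a block whose uniform distribution is within $\epsilon/(3\sqrt m)$ of the law of $v/|v|$ in the Euclidean $L^1$ Wasserstein distance. This is possible because the sphere is compact, and the choice does not depend on $x$. As $|x|\le3\sqrt m$, it adds an error of at most $\epsilon$.
\end{proof}

A Gaussian vector $x$ is nearly orthogonal to any given $\theta$, so each block is likely to look Gaussian. If $\theta$ runs through a fine net, however, one of its values is certain to be nearly parallel to $x$. This separates the two modes of convergence.

\begin{thm}\label{realize}
Let $A\subset\cP_0$ be nonempty and invariant. There is a weakly dependent standardized Gaussian process for which the set of limit points of $(\hm_n)$ is almost surely the closure of $A$ in $\cP$.
\end{thm}

\begin{proof}
Let $(\nu_l)_{l\ge1}$ be a sequence in $A$ in which each element of a countable dense subset of $A$ appears infinitely often. Put $\epsilon_l=2^{-l}$. For each $l$ make the following choices, in this order.
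\begin{itemize}
\item An integer $p_l\ge1$ such that $d(M_\rho\nu_l,M_{\rho'}\nu_l)\le\epsilon_l$ whenever $|\rho-\rho'|\le1/p_l$.
\item A dimension $m_l\ge p_l^2/\epsilon_l$ for which Lemma \ref{block} applies to $(\nu_l,\epsilon_l)$, and for which a standard Gaussian vector $g_l\in\sR^{m_l}$ satisfies $P(|\ln(|g_l|/\sqrt{m_l})|>\epsilon_l)\le\epsilon_l$.
\item A finite set $\Theta_l$ of unit vectors in $\sR^{m_l}$ such that $\max_{\theta\in\Theta_l}\langle\theta,\omega\rangle\ge1-1/p_l$ for every unit vector $\omega$.
\end{itemize}
Take the $g_l$ independent and put $\omega_l=g_l/|g_l|$. At stage $l$ we take each $\theta\in\Theta_l$ in turn and let $a$ run through
\[
0,\ 1/p_l,\ 2/p_l,\ \dots,\ 1,\ \dots,\ 2/p_l,\ 1/p_l,\ 0 .
\]
Listing the stages one after another gives a deterministic sequence of triples $(l_j,\theta_j,a_j)$. Let $B_j$ be the corresponding block from Lemma \ref{block}, and put
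\[
\beta_j=B_j[g_{l_j}],\qquad\tau_j=M_{a_j\langle\theta_j,\omega_{l_j}\rangle}\nu_{l_j}\in A .
\]
These measures have four properties.
\begin{itemize}
\item[(i)] $d(\beta_j,\tau_j)\to0$ almost surely, by Lemma \ref{block} and the Borel--Cantelli lemma applied to the stages.
\item[(ii)] $d(\tau_j,\tau_{j+1})\le\epsilon_{l_j}$. Within a run this follows from the choice of $p_l$, and between two runs both measures equal $\mu$.
\item[(iii)] The limit points of $(\tau_j)$ form the closure of $A$. Indeed, by the choice of $\Theta_l$, stage $l$ contains an index $j$ with $d(\tau_j,\nu_l)\le\epsilon_l$.
\item[(iv)] $\tau_j\to\mu$ in probability. Indeed, with $l=l_j$ we have $\E\langle\theta_j,\omega_l\rangle^2=1/m_l$, so $P(d(\tau_j,\mu)>\epsilon_l)\le p_l^2/m_l\le\epsilon_l$.
\end{itemize}

Define $X$ by writing down the list $(\langle e,g_{l_j}\rangle)_{e\in B_j}$ exactly $R_j$ times, for $j=1,2,\dots$. This is a standardized Gaussian process. With $N_j=\sum_{k\le j}R_k|B_k|$, choose the integers $R_j\ge1$ successively so that
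\[
N_j\ge j\,(N_{j-1}+|B_{j+1}|).
\]
Let $N_j\le n<N_{j+1}$. From $X_1,\dots,X_n$ delete the first $N_{j-1}$ terms and the last incomplete list, if any. At most $n/j$ terms are deleted, and the empirical measure of the rest is a convex combination of $\beta_j$ and $\beta_{j+1}$. Hence
\[
d(\hm_n,\tau_j)\le\frac1j+\max\{d(\beta_j,\tau_j),\,d(\beta_{j+1},\tau_j)\},
\]
which tends to $0$ almost surely by (i) and (ii). Now (iii) identifies the limit points. By (iv), $\hF_n(1)\to\Phi(1)$ in probability, hence in $L^2$, and Eq.~\eqref{varlow} gives $\Delta(n)=o(n^2)$.
\end{proof}

\section{Proof of Main Results}\label{proofs}

Throughout this section $X'$ is an independent copy of $X$. For $|\rho|\le1$, the sequence $\rho X+\sqrt{1-\rho^2}X'$ has the same law as $X$.

\begin{rthm}
Either $S(X)=\sR$ or $S(X)\subset Z_\lambda$ for some $\lambda\ge1$. Every $Z_\lambda$, $\lambda\ge1$, is the convergence set of a weakly dependent standardized Gaussian process.
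\end{rthm}

\begin{proof}
Suppose that $S(X)$ is contained in no $Z_\lambda$. Since each $Z_\lambda$ is finite, some finite or countable set $T\subset S(X)$ has the same property. Let $t\in T$ and $0<|\rho|<1$. The averages
\[
\frac1n\sum_{i=1}^n\mathbf 1\big(\rho X_i+\sqrt{1-\rho^2}X_i'\le t\big)
\]
converge almost surely. By Fubini's theorem and bounded convergence, so do their expectations with respect to $X'$, which equal $F_{M_\rho\hm_n}(t)$. Apply this to all $t\in T$ and all rational $\rho$ with $0<|\rho|<1$. The number $F_{M_\rho\nu}(t)$ is continuous in $\nu\in\cP$, and continuous in $\rho$ for $0<|\rho|<1$. So, almost surely,
\begin{equation}\label{twolimits}
T\subset\cT(\nu,\nu')\qquad\text{for all limit points }\nu,\nu'\text{ of }(\hm_n).
\end{equation}

By Lemma \ref{rigid}(a), all limit points have the same symmetrization. Since $\cP$ is compact, the symmetrizations of $\hm_n$ converge almost surely to a random measure $\eta$. Testing against continuous functions gives $\E\eta=\mu$. Hence almost surely $\eta\in\cP_0$ and $\int e^{x^2/4}d\eta<\infty$. By Fatou's lemma,
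\[
\E\liminf_{k\to\infty}\frac{\eta(|x|>k)}{\mu(|x|>k)}\le1 .
\]
Thus $\eta$ is almost surely light. As $T\not\subset Z_1=\{0\}$, Eq.~\eqref{twolimits} and Lemma \ref{rigid}(b) show that there is only one limit point. So $\hm_n$ converges almost surely to a random measure $\nu$ with $\E\nu=\mu$. For each fixed $t$ we have $\nu\{t\}=0$ almost surely, and hence $\hF_n(t)\to F_\nu(t)$ almost surely. This proves $S(X)=\sR$.

For the converse, apply Theorem \ref{realize} to the compact invariant set $\{M_\rho\pi_\lambda:|\rho|\le1\}$. Its elements have no atoms. By Eq.~\eqref{modeeq}, almost surely and for every $t$, the limit points of $\hF_n(t)$ are the numbers
\[
\Phi(t)+c\,c_\lambda\phi(t)w_\lambda(t),\qquad0\le c\le1 .
\]
They coincide exactly when $t\in Z_\lambda$.
\end{proof}

\begin{rcor}
A set $T$ is determining if and only if it is contained in no $Z_\lambda$, $\lambda\ge1$.
\end{rcor}

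\begin{proof}
If $T\subset Z_\lambda$, the process just constructed shows that $T$ is not determining. Suppose that $T$ is contained in no $Z_\lambda$ and that $\hF_n(t)\to\Phi(t)$ almost surely for $t\in T$. Then $T$ has a nonzero element, so $X$ is weakly dependent by Eq.~\eqref{varlow}. Theorem \ref{thm1} gives $S(X)=\sR$, and by Eq.~\eqref{varup} the limit at each $t$ is $\Phi(t)$. Convergence at all rational points implies uniform convergence, because $\hF_n$ is monotone and $\Phi$ is continuous.
\end{proof}

\begin{rcor}
Let $a>0$. (a) The set $\{-a,0,a\}$ is not determining. (b) The set $\{a,b\}$ fails to be determining for a countable dense set of $b$, and for no other $b$. (c) The set $\{a,2a\}$ is determining if $a^4\le3\pi^2$. (d) Infinite sets are determining, and some arbitrarily large finite sets are not.
\end{rcor}

\begin{proof}
The substitution $y=e^{-t^2/4}w$ turns Eq.~\eqref{ode} into
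\begin{equation}\label{oscillator}
-y''+\frac{t^2}{4}y=\Big(\lambda+\frac12\Big)y .
\end{equation}
Recall that $\Lambda(a)=\{\lambda:a\in Z_\lambda\}$ is a sequence in $(1,\infty)$ increasing to infinity. This gives (a). The exceptional set in (b) is $\bigcup_{\lambda\in\Lambda(a)}Z_\lambda$, which is countable. It is dense because, by Sturm's comparison theorem for Eq.~\eqref{oscillator}, any given open interval meets $Z_\lambda$ for all large $\lambda$.

For (c), suppose that $a,2a\in Z_\lambda$. Then $\lambda+\frac12$ is a Dirichlet eigenvalue of Eq.~\eqref{oscillator} on both $[0,a]$ and $[a,2a]$. Inside the first interval the potential lies strictly between $0$ and $a^2/4$. Inside the second it lies strictly between $a^2/4$ and $a^2$. By the min--max principle there are integers $j,k\ge1$ with
\[
\lambda+\frac12=\frac{\pi^2j^2}{a^2}+h=\frac{\pi^2k^2}{a^2}+h',\qquad0<h<\frac{a^2}4<h'<a^2 .
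\]
Thus $0<\pi^2(j^2-k^2)<a^4$. Since $j^2-k^2\ge3$, this forces $a^4>3\pi^2$.

For (d), each $Z_\lambda$ is finite, and $Z_{2k+1}$ consists of the $2k+1$ zeros of $H_{2k+1}$.
\end{proof}

\begin{rthm}
Under weak dependence, the set of limit points of $(\hm_n)$ is almost surely a nonrandom invariant compact set $K$. The possible sets $K\cap\cP_0$ are exactly the nonempty invariant closed subsets of $\cP_0$.
\end{rthm}

\begin{proof}
By the Gram--Schmidt procedure, write $X_i=\sum_{j\le i}a_{ij}\xi_j$ with independent standard normal variables $\xi_j$, and put $a_{ij}=0$ for $j>i$. Let $C^{(n)}=(C_{ij})_{i,j\le n}$. For each $j$,
\[
\sum_{i\le n}a_{ij}^2\le\|C^{(n)}\|_{\rm op}\le\Big(\sum_{i,k\le n}C_{ik}^2\Big)^{1/2}\le\sqrt{n+\Delta(n)}=o(n).
\]
By Eq.~\eqref{coupling}, changing finitely many $\xi_j$ therefore moves $\hm_n$ by $o(1)$. By Kolmogorov's zero--one law, $\ell(\nu)=\liminf_nd(\hm_n,\nu)$ is almost surely constant for each $\nu$. Since $\ell$ is $1$-Lipschitz and $\cP$ is separable, the whole function $\ell$ is almost surely nonrandom. Its zero set $K$ is the set of limit points, and it is nonempty and compact.

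To prove invariance, fix $\rho\in[-1,1]$. For a real sequence $x$, let $\hm_n[x]$ be its empirical measures and $L(x)$ their set of limit points. By Fubini's theorem there is a deterministic $x$ such that $L(x)=K$ and, almost surely, $L(\rho x+\sqrt{1-\rho^2}X')=K$. Applying Eq.~\eqref{varup} to indicator functions and integrating over $t$ gives
\[
\E\,d\big(\hm_n[\rho x+\sqrt{1-\rho^2}X'],\ M_\rho\hm_n[x]\big)\le\frac{\sqrt{n+\Delta(n)}}{n}\longrightarrow0 .
\]
Let $\nu\in K$, and choose a subsequence along which $\hm_n[x]\to\nu$. Along it, $\hm_n[\rho x+\sqrt{1-\rho^2}X']\to M_\rho\nu$ in probability, and hence almost surely along a further subsequence. Therefore $M_\rho\nu\in K$.

It follows that $K\cap\cP_0$ is invariant and closed in $\cP_0$, and it contains $\mu$. The converse is Theorem \ref{realize}.
\end{proof}

\begin{rcor}
Under weak dependence, either $\hF_n\to\Phi$ uniformly almost surely, or for some $\lambda\ge1$, almost surely $\hF_n(t)$ diverges for all $t\notin Z_\lambda$.
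\end{rcor}

\begin{proof}
If $K=\{\mu\}$, the first alternative holds. Otherwise fix $\nu\in K\setminus\{\mu\}$. Since $\mu$ is light, one of the two parts of Lemma \ref{rigid} applies, and $\cT(\nu,\mu)\subset Z_\lambda$ for some $\lambda\ge1$. For each $t\notin Z_\lambda$ there is $0<|\rho|<1$ with $F_{M_\rho\nu}(t)\ne\Phi(t)$. Both $M_\rho\nu$ and $\mu$ belong to $K$ and have no atom at $t$. So, on the single event that the set of limit points is $K$, the sequence $\hF_n(t)$ has two different limit points.
\end{proof}

\begin{rthm}
If $|C_{ij}|\le r(|i-j|)$ with $r(k)\to0$, then every element of $K$ has the form $\eta*\mu$. Either $\hF_n\to\Phi$ uniformly almost surely, or almost surely $\hF_n(t)$ diverges for all $t\ne0$. The case $S(X)=\{0\}$ occurs.
\end{rthm}

\begin{proof}
For every finite index set $I$ and every integer $q\ge1$,
\begin{equation}\label{subsets}
\frac1{|I|^2}\sum_{i,j\in I}|C_{ij}|\le\sup_{k\ge q}r(k)+\frac{2q}{|I|}.
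\end{equation}
So the left side tends to $0$ uniformly as $|I|\to\infty$. In particular $X$ is weakly dependent.

For $n\ge2$ let $D=\lceil\sqrt{\ln n}\rceil$. Write $(X_1,\dots,X_n)=Y+U$, where $Y$ is the orthogonal projection onto the eigenspaces of $C^{(n)}$ with eigenvalues greater than $n/D$. Then $Y$ and $U$ are independent, $\|\operatorname{Cov}U\|_{\rm op}\le n/D$, and $\operatorname{Cov}Y\preceq C^{(n)}$ has rank at most $D$. Thus $\E Y_iY_j=\langle y_i,y_j\rangle$ for some vectors $y_i$ in the unit ball of $\sR^D$. We claim that
\begin{equation}\label{trace}
\frac1n\sum_{i\le n}|y_i|^2\longrightarrow0 .
\end{equation}
Fix $0<\epsilon<1$ and split the ball into at most $(5/\epsilon)^D=n^{o(1)}$ cells of diameter at most $\epsilon$. The cells containing fewer than $\sqrt n$ of the $y_i$ account for $o(n)$ indices in total. If $I$ is the index set of any other cell, then for large $n$, by Eq.~\eqref{subsets},
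\[
\Big|\frac1{|I|}\sum_{i\in I}y_i\Big|^2\le\frac1{|I|^2}\sum_{i,j\in I}C_{ij}\le\epsilon^2 .
\]
Hence $|y_i|\le2\epsilon$ for $i\in I$, and Eq.~\eqref{trace} follows.

Let $\eta_n$ be the empirical measure of $Y$, and let $f=\Phi^p/p$ for an integer $p\ge1$. This function is $1$-Lipschitz. Since $U_i\sim\mathcal N(0,1-|y_i|^2)$,
\[
\Big|\E\Big[\int f\,d\hm_n\,\Big|\,Y\Big]-\int f\,d(\eta_n*\mu)\Big|\le\frac1n\sum_{i\le n}\Big(1-\sqrt{1-|y_i|^2}\Big)\le\frac1n\sum_{i\le n}|y_i|^2 .
\]
Given $Y$, the average $\int f\,d\hm_n$ is a $D^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration \cite[Theorem 2.26]{Wai}, it differs from its conditional mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2D/2}$. These bounds are summable along $n_k=\lceil e^{\sqrt k}\rceil$. So, almost surely and for all $p$,
\[
\int\Phi^p\,d\hm_{n_k}-\int\Phi^p\,d(\eta_{n_k}*\mu)\longrightarrow0 .
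\]
Since $n_{k+1}/n_k\to1$, every limit point of $(\hm_n)$ is a limit point of $(\hm_{n_k})$. Pass to a further subsequence along which $\eta_{n_k}$ converges to some $\eta\in\cP$. Convolution with $\mu$ is continuous on $\cP$, and the integrals of the powers $\Phi^p$ determine an element of $\cP$. Hence the limit point is $\eta*\mu$.

Suppose that $K$ contains $\nu=\eta*\mu\ne\mu$, and let $t>0$. The function $y\mapsto\mu[-t-y,t-y]$ has a unique maximum at $y=0$, so $\nu[-t,t]<\mu[-t,t]$. Therefore $F_{\bar\nu}(t)<\Phi(t)$ and $F_{\bar\nu}(-t)>\Phi(-t)$. At every nonzero point, one of $F_\nu$ and $F_{M_{-1}\nu}$ thus differs from $\Phi$. The measures $\nu$, $M_{-1}\nu$ and $\mu$ lie in $K$ and have no atoms in $\sR$, so $\hF_n$ diverges there.

For the example, let $\xi_k,\zeta_i$ be independent standard normal variables, let $a_k=1/\ln(k+3)$ for $k\ge0$, and put
\[
X_i=(-1)^i\sqrt{a_k}\,\xi_k+\sqrt{1-a_k}\,\zeta_i,\qquad2^{k-1}<i\le2^k .
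\]
At lag $h\ge1$ the covariance is at most $a_{\lceil\log_2h\rceil}$ in absolute value, which tends to $0$. Given $\xi$ the $X_i$ are independent, so for each $t$,
\[
\hF_n(t)-\frac1n\sum_{i\le n}P(X_i\le t\mid\xi)\xrightarrow{a.s.}0 .
\]
For $t=0$, two consecutive conditional probabilities in the same dyadic range add up to $1$. Hence $0\in S(X)$. By the second Borel--Cantelli lemma, almost surely $a_k\xi_k^2\ge1$ for infinitely many $k$. For these $k$ and $2^{k-1}<i\le2^k$, we have $P(|X_i|\le1\mid\xi)\le\frac12<\mu[-1,1]$. Such a range contains half of the first $2^k$ indices, so $\hF_n(1)-\hF_n(-1)$ does not tend to $\mu[-1,1]$. The second alternative holds, and $S(X)=\{0\}$.
\end{proof}

\section{Discussion}

For a standardized Gaussian process, the strong law at two well chosen points implies the strong law at all points. Convergence in probability needs only one point, because it is decided by the second term of the Hermite expansion. Almost sure limit points can have heavy tails, and this brings in the Hermite functions of every real order $\lambda\ge1$.

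The failure of a single point is a property of indicator functions, since one smooth statistic can be enough. Suppose that $n^{-1}\sum_{j\le n}e^{iX_j}\to e^{-1/2}$ almost surely. The first step in the proof of Theorem \ref{thm1} gives $n^{-1}\sum_{j\le n}e^{i\rho X_j}\to e^{-\rho^2/2}$ almost surely for each $|\rho|\le1$. By Fubini's theorem, almost surely this holds for almost every such $\rho$. So $(\hm_n)$ is tight, and every limit has the Gaussian characteristic function near $0$, which gives $\hm_n\to\mu$.

Theorem \ref{thm2} turns questions of this kind into questions about Mehler transforms of laws on the line. It does not say how to compute $K$ from the covariance, and we leave this open. We also do not know whether the restriction on $a$ in Corollary \ref{cor2}(c) can be removed for all integers $a$.

\end{document}
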